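# A Monte Carlo Noise Floor for Latent Variable Scaling Laws with Precise Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) fit a beta latent variable scaling model by replacing the integral over $K$ latent abilities with $B$ nodes shared by all model families. We determine how this limits their procedure. Our setting has $N$ families with one model each, $J>K\ge2$ benchmarks, and loadings in general position.

First, take any data-independent nodes with positive weights, and let $N/\log B\to\infty$. With probability tending to one, every local maximum has fitted precision $O(B^{2/K})$ on all but at most $K-1$ benchmarks, however precise the scores are. Plug-in prediction intervals for these benchmarks have logit width at least of order $B^{-1/K}$.

Second, for the Gaussian draws of Cai et al., we find the exact limit of the maximizer over a sufficiently large compact set when $B$ diverges more slowly than the $K/2$ power of the true precision. The limit solves a concave variational problem for a Poisson process and does not depend on the true precisions. As the loadings become weak, it inflates the between-family covariance by a universal factor, which lies between $1+2/K-2/J$ and $1+2/K$ for even $K$.

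## 1 Introduction

Scaling laws forecast how a large language model (LLM) will perform before it is trained. A forecast is useful only if its uncertainty is known. Latent variable models supply this uncertainty by separating differences between LLM families from the noise of individual benchmarks. Their likelihoods must be approximated numerically, so it matters whether the separation survives the approximation.

### 1.1 Motivating Application

Cai et al. (2025) model $J=12$ benchmarks from the Open LLM Leaderboard with $K=4$ latent skills. Each score has a beta distribution with a benchmark-specific precision $\phi_j$. They prove consistency and asymptotic normality of the exact maximum likelihood estimator. They also construct prediction intervals, and attribute most of the width to the fitted response noise.

Their Algorithm 1 optimizes a different objective. At each step it draws $B=10^4$ abilities from the current Gaussian latent distribution and averages each family's likelihood over these draws. For a fixed model, the resulting bias vanishes as $B$ grows.

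Benchmark scores, however, can be very precise. An average of $n$ independent, equally difficult items has the variance of a beta variable with precision $n-1$. In comparison, $10^4$ points in four dimensions give only ten points per axis. When the spacing of the draws exceeds the noise, each family is matched to a few nearby draws, and the distance to those draws is reported as noise.

### 1.2 Our Contribution

We make this description exact for families containing one LLM, the most frequent family size in the data of Cai et al.

Theorem 1 is a lower bound on the fitted noise. It covers Monte Carlo, quasi-Monte Carlo and non-adaptive Gauss–Hermite rules, with any fixed fitted dimension. It holds even when the nodes far outnumber the families, provided $N/\log B\to\infty$.

Theorem 2, our main result, identifies the limit of the simulated likelihood estimator when the draws are sparse relative to the noise. It also shows that the order in Theorem 1 is attained. Theorem 3 evaluates the limit for weak loadings. With four skills and twelve benchmarks, the scaling coefficients shrink by between 14% and 19%, although both $N$ and $B$ diverge. Theorem 4 shows that, when $J\ge2K+1$, the exact likelihood has neither defect.

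The closest earlier results prove consistency of simulated likelihood in a fixed model (Lee 1995; Chérief-Abdellatif et al. 2025), or show that a fixed quadrature rule misestimates a concentrating integral (Stringer and Bilodeau 2022). They do not identify what the estimator converges to once the approximation fails. The constant $1+2/K$ comes from Zador's (1982) theory of random quantization.

Section 2 states the model and the results. Section 3 discusses their consequences, and Section 4 concludes. The supplement contains related work and all proofs.

## 2 Methodology

### 2.1 Setup for the Scaling Model

The $N$ families are independent and identically distributed. Family $l$ has one LLM, with covariates $x_l\in\mathbb R^p$ and ability
$$\theta_l=\alpha_l+\beta^\top x_l,\qquad \alpha_l\sim\mathcal N(0,\Sigma)\ \text{ independent of }x_l.$$
Given $(x_l,\theta_l)$, its $J$ scores are independent. The score $Y_{lj}$ has density $p(\cdot\mid\mu_j(\lambda_j^\top\theta_l+b_j),\phi_j)$. Here $p(\cdot\mid\mu,\phi)$ is the $\mathrm{Beta}(\phi\mu,\phi(1-\mu))$ density, and
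$$\mu_j(\eta)=\gamma_j+\frac{1-\gamma_j}{1+e^{-\eta}},\qquad v_j=\mu_j(1-\mu_j),$$
with known guessing parameters $\gamma_j\in[0,1)$.

Write $\Lambda=(\lambda_1,\dots,\lambda_J)^\top$ and $\vartheta=(\Lambda,\beta,b,\Sigma)$, and mark true values with a star. We fix $\vartheta^*$ and set
$$\phi_j^*=\tau\bar\phi_j,$$
where the $\bar\phi_j>0$ are fixed. Thus $\tau$ measures how precise the benchmarks are. Both $\tau$ and $B$ may depend on $N$, and limits are taken as $N\to\infty$.

### 2.2 Estimation

A *shared rule* consists of nodes $Z_1,\dots,Z_B$ and positive weights $w_1,\dots,w_B$ summing to one. These may be random, provided they are independent of the data and the nodes are integrable. With $LL^\top=\Sigma$, the rule defines
$$\mathcal L_B(\vartheta,\phi)=\frac1N\sum_{l=1}^N\mathbb E_Z\log\sum_{k=1}^Bw_k\prod_{j=1}^Jp\Big(Y_{lj}\,\Big|\,\mu_j\{\lambda_j^\top(LZ_k+\beta^\top x_l)+b_j\},\phi_j\Big),\tag{1}$$
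where $\mathbb E_Z$ averages over the rule.

The *Gaussian rule* has independent standard normal nodes and $w_k=1/B$. Algorithm 1 of Cai et al. is stochastic gradient ascent on (1) for this rule. We study the objective and its maximizers, not the iterates of a particular optimizer. The value $B=\infty$ denotes the exact log-likelihood.

Call $\vartheta$ *admissible* if the following conditions hold:

- the first $K$ rows of $\Lambda$, the anchors, form a positive diagonal matrix;
- $\Sigma$ is a positive definite correlation matrix;
- every $K$ rows of $\Lambda$ are linearly independent.

The first two conditions identify the model as in Cai et al., with one anchor per skill. The third holds for generic loadings.

Let $\Theta$ be a compact set of admissible parameters. Its interior is taken relative to the admissible set. Fix $M>\max_j\bar\phi_j$, and let $(\hat\vartheta,\hat\phi)$ maximize (1) for the Gaussian rule over $\Theta\times[1,M\tau]^J$.

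### 2.3 Theoretical Properties

All results concern the model of Section 2.1 under Assumption B.1 of the supplement. That assumption requires $J>K\ge2$, bounded covariates with nonsingular covariance, $\vartheta^*\in\Theta$, and true precisions of at least one.

**Theorem 1.** *Suppose Assumption B.1 holds, $B\ge2$ and $N/\log B\to\infty$. Form (1) with any shared rule and any fixed fitted latent dimension. There is a constant $C_0\ge1$, independent of $N$, $B$, $\tau$ and the rule, such that the following holds with probability tending to one. At every parameter value, at most $K-1$ benchmarks satisfy both*
$$\phi_j>C_0B^{2/K}\qquad\text{and}\qquad\partial\mathcal L_B/\partial\phi_j\ge0 .$$
*In particular, at every local maximum with $\phi$ ranging over $[1,M\tau]^J$ or $[1,\infty)^J$, at least $J-K+1$ benchmarks have $\phi_j\le C_0B^{2/K}$.*

Here $K$ is the true dimension, and the fitted $\vartheta$ is unrestricted. Neither a better placement of shared nodes nor a different number of fitted skills can improve the order of this bound.

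To describe the limit for the Gaussian rule, we measure fitted abilities on the scale of the true anchors. Let the subscript $[K]$ select the anchor rows, and put
$$D=(\Lambda^*_{[K]})^{-1}\Lambda_{[K]},\qquad m=(\Lambda^*_{[K]})^{-1}(b_{[K]}-b^*_{[K]}).$$
Under $\vartheta$, the rescaled ability $\tilde\theta=m+D(\alpha+\beta^\top x)$ has density
$$q(\cdot\mid x)=\mathcal N(m+H^\top x,V),\qquad H=\beta D,\quad V=D\Sigma D.$$
The vector of linear predictors is $\zeta\tilde\theta^+$, where $\tilde\theta^+=(\tilde\theta^\top,1)^\top$ and $\zeta=(\Lambda D^{-1},\,b-\Lambda D^{-1}m)$. The anchor rows of $\zeta$ always equal those of $\zeta^*=(\Lambda^*,b^*)$. Since $D=\operatorname{diag}(V)^{1/2}$, the map $\vartheta\mapsto(\zeta,q)$ has a continuous inverse.

Let $A(\theta)$ be the $J\times K$ matrix with rows $\mu_j'v_j^{-1/2}\lambda_j^{*\top}$, where $\mu_j'$ and $v_j$ are evaluated at $\lambda_j^{*\top}\theta+b_j^*$. For $\omega\in(0,\infty)^J$ and $\Omega=\operatorname{diag}(\omega)$, define
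$$I_\omega(\theta)=\frac{A(\theta)^\top\Omega A(\theta)}{2\pi},\qquad r_{q,\omega}=\log q(\theta\mid x)-\tfrac12\log\det I_\omega(\theta).$$
Finally, let $\mathcal P_t$ be a Poisson process on $\mathbb R^K$ with constant intensity $e^t$, and set
$$h(t)=\mathbb E\log\sum_{z\in\mathcal P_t}e^{-\pi|z|^2},\qquad \mathcal F(q,\omega)=\mathbb E\,h(r_{q,\omega})+\frac12\sum_{j=1}^J\log\omega_j.\tag{2}$$
The expectation in $\mathcal F$ is over the true law of $(x,\theta)$.

**Theorem 2.** *Under Assumption B.1, $\mathcal F$ has a unique maximizer $(q^\dagger,\omega^\dagger)$ over all $m$, $H$, $V\succ0$ and $\omega$. Let $\vartheta^\dagger$ have coordinates $(\zeta^*,q^\dagger)$, and suppose it is interior to $\Theta$. If $B\to\infty$ and $B/\tau^{K/2}\to0$, then*
$$\hat\vartheta\overset p\to\vartheta^\dagger,\qquad B^{-2/K}\hat\phi\overset p\to\omega^\dagger.$$

No relation between $N$ and $B$ is needed. The point $\vartheta^\dagger$ is always admissible, so the interior condition only asks that $\Theta$ be large enough. The true precisions do not appear in (2). Consequently, even the limiting ratios $\hat\phi_j/\hat\phi_{j'}$ carry no information about them.

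The limit simplifies when the loadings are weak, so that the link is nearly linear over the range of typical abilities.

**Theorem 3.** *Let $\Lambda^*=\epsilon\Lambda_0$, with $(\Lambda_0,\beta^*,b^*,\Sigma^*)$ fixed and admissible, and suppose Assumption B.1(a)–(b) holds. As $\epsilon\downarrow0$, the limit defined in Theorem 2 satisfies*
$$\Lambda^\dagger/\epsilon\to\sigma\Lambda_0,\qquad\beta^\dagger\to\beta^*/\sigma,\qquad\Sigma^\dagger\to\Sigma^*.$$
*The factor $\sigma>1$ depends only on $J$ and $K$, and*
$$1+\frac2K-\frac{2c_K}{J\sigma^2}\ \le\ \sigma^2\ \le\ 1+\frac2K.\tag{3}$$
*The constant $c_K$ is finite and depends only on $K$. It equals $1$ when $K$ is even.*

*Moreover, $\epsilon^2\omega^\dagger\to\omega^0$, where every row of $\operatorname{diag}(\omega^0)^{1/2}A_0$ has leverage $K/J$, and $A_0=\lim_{\epsilon\downarrow0}A(\theta)/\epsilon$.*

Thus the between-family covariance $\Lambda\Sigma\Lambda^\top$ is inflated by $\sigma^2$. The fitted latent distribution also generates the draws, and widening it places draws near unusual families that would otherwise be fitted very poorly.

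The last result shows that both effects are caused by the approximation.

**Theorem 4.** *Suppose Assumption B.1 holds, $J\ge2K+1$, $\vartheta^*$ is interior to $\Theta$, and $\tau\to\infty$. If $B=\infty$ or $B/\tau^{K/2}\to\infty$, then $\hat\vartheta\overset p\to\vartheta^*$ and $\hat\phi_j/\phi_j^*\overset p\to1$ for every $j$.*

## 3 Implications for Leaderboard Analysis

### 3.1 Prediction Intervals

The logit of a beta variable with precision $\phi$ has density at most $\sqrt{\phi/8\pi}$, whatever its mean (Lemma 1). Consider a predictive mixture of beta laws that puts at least half its weight on precisions at most $2\hat\phi_j$. This includes every predictive distribution that plugs in $\hat\phi_j$, however the abilities and other parameters are sampled.

A 95% interval must have conditional probability at least $0.9$ under that part of the mixture. Its logit width is therefore at least $0.9\sqrt{4\pi/\hat\phi_j}$. On the benchmarks covered by Theorem 1, this is at least
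$$0.9\sqrt{4\pi/C_0}\;B^{-1/K},$$
whereas the true noise has order $\tau^{-1/2}$. With four skills, halving this floor takes sixteen times as many nodes. A decomposition of the width that conditions on $\hat\phi$ will count the floor as intrinsic noise.

### 3.2 Scaling Coefficients

For $K=4$ and $J=12$, inequality (3) and $\sigma>1$ give
$$1.379\le\sigma^2\le1.5,\qquad 0.816\le1/\sigma\le0.852.$$
In the weak-loading limit, every entry of $\beta$ is multiplied by $1/\sigma$. Differences between families are then overstated relative to the effects of model size and training tokens. Compute-optimal allocations are unchanged in this limit, because multiplying $\beta$ by a positive constant does not affect them.

These statements are asymptotic. We have not refitted the leaderboard data and do not claim that they lie in the regime of Theorem 2. The theorem does suggest a check: in that regime, with $K=4$, replacing $B$ by $16B$ asymptotically multiplies every fitted precision by four.

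## 4 Conclusion and Future Work

For one-model families with generic loadings, shared positive-weight nodes impose a floor of order $B^{-1/K}$ on the fitted noise. Gaussian draws attain this order, and the resulting estimator has an explicit limit. The theorems of Cai et al. concern the exact likelihood at fixed precision and are not contradicted. Our results show that they cannot extend to the simulated objective uniformly over benchmark precision.

Several questions remain open here. These include the limit for larger families, the size of the distortion under strong loadings, and the effect on selecting $K$. Rules that adapt their nodes to each family's scores fall outside Theorem 1 and are the natural way to avoid the floor.

## 5 Significance Statement

Forecasts of language model performance often come with error bars computed by simulation. We show, in an idealized leaderboard with very precise benchmarks, that these error bars can be set by the simulation budget instead of the data. The same simulation can exaggerate differences between model families. We quantify both effects and give a simple way to check for them.

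# Supplement

## A Related Work

### Simulated Likelihood

Objective (1) with the Gaussian rule is the importance weighted bound of Burda et al. (2016), with the latent distribution as proposal. Chérief-Abdellatif et al. (2025) prove consistency of such estimators in a fixed model as $N,B\to\infty$, and efficiency when $B$ grows fast enough. Lee (1995) and Sung and Geyer (2007) treat draws that are generated only once. Daudel et al. (2023) analyze the collapse of the bound as the latent dimension grows.

Lesaffre and Spiessens (2001) document the failure of non-adaptive quadrature empirically. Stringer and Bilodeau (2022) prove that, with fixed nodes, its relative error does not vanish as the integrand concentrates. The scale $\tau^{K/2}$ for a single integral is what the sample-size criterion of Chatterjee and Diaconis (2018) suggests. Our contribution concerns the fitted parameters when $B$ diverges below that scale.

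### Random Quantization

Under squared error, the asymptotically best density for independent codewords quantizing a density $f$ on $\mathbb R^K$ is proportional to $f^{K/(K+2)}$ (Zador 1982; Graf and Luschgy 2000). For Gaussian $f$, this multiplies the covariance by $1+2/K$. Li and Malik (2018) fit generative models by minimizing nearest-sample distances directly.

In (1), the fitted noise adjusts to the spacing of the draws, so more than the nearest draw contributes. This is why $h$ replaces the quantization error and why $J$ enters (3). The equal-leverage scaling in Theorem 3 is the one studied by Forster (2002).

## B Proof of Theorems 1–4

### B.1 Assumptions and Preliminaries

**Assumption B.1.**

(a) $J>K\ge2$.

(b) The covariates are bounded and have a nonsingular covariance matrix.

(c) $\vartheta^*\in\Theta$ and $\min_j\phi^*_j\ge1$.

Positive constants $c,C$ may change between lines and never depend on $N$, $B$ or $\tau$. We use three elementary facts.

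**(F1)** We have $ce^{-|\eta|}\le\mu_j'(\eta)\le v_j(\eta)\le1/4$. Hence $\operatorname{logit}\mu_j$ is 1-Lipschitz. Also, every $K\times K$ minor of $A(\theta)$ has absolute value between $ce^{-C|\theta|}$ and $C$.

**(F2)** Given $x$, the means of any $K$ benchmarks have a joint density bounded uniformly over $x$ and $\vartheta\in\Theta$. Indeed, this density is a uniformly nondegenerate Gaussian density divided by $\prod_j\mu_j'$.

**(F3)** Let $S(\omega)$ index the $K$ largest entries of $\omega$, and put $t(\omega)=\prod_{j\in S(\omega)}\omega_j^{1/2}$. Then $\frac12\sum_j\log\omega_j\le(J/K)\log t(\omega)$. Moreover, the bounds
$$t(\omega)\le C,\qquad\sum_{j\notin S(\omega)}\log\omega_j\ge-C$$
confine $\omega$ to a compact subset of $(0,\infty)^J$. To see this, note that entries outside $S(\omega)$ are bounded above, and therefore also below. Entries in $S(\omega)$ are then bounded below, and therefore also above.

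Define the normalized beta kernel and the binary divergence by
$$\mathsf k(y\mid\mu,\phi)=\sqrt{2\pi/\phi}\;y(1-y)\,p(y\mid\mu,\phi),\qquad \mathrm{kl}(\mu,y)=\mu\log\frac\mu y+(1-\mu)\log\frac{1-\mu}{1-y}.$$

**Lemma 1.** *Let $v=\mu(1-\mu)$.*

*(a) $\mathsf k=\sqrt v\exp\{-\phi\,\mathrm{kl}(\mu,y)+O(1/(\phi v))\}$, and $\mathsf k\le\frac12e^{-2\phi(\mu-y)^2}$.*

*(b) For $\phi\ge1$, $-\log\mathsf k\le\frac\phi8(\operatorname{logit}\mu-\operatorname{logit}y)^2+2+\log(1/v)$.*

*(c) $\phi\,\partial_\phi\log p\le\frac32-2\phi(\mu-y)^2$.*

*(d) If $Y\sim p(\cdot\mid\mu,\phi)$ and $\phi\ge1$, then $\mathbb E|\operatorname{logit}Y-\operatorname{logit}\mu|^4\le C\phi^{-2}v^{-4}$. For fixed $\mu$, $\sqrt{\phi v}\,(\operatorname{logit}Y-\operatorname{logit}\mu)\Rightarrow\mathcal N(0,1)$ as $\phi\to\infty$.*

**Proof.** Write Stirling's formula as $\Gamma(s)=\sqrt{2\pi}\,s^{s-1/2}e^{-s+R(s)}$. Then
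$$\mathsf k=\sqrt v\exp\{-\phi\,\mathrm{kl}(\mu,y)+R(\phi)-R(\phi\mu)-R(\phi(1-\mu))\}.$$
The standard bounds are $0<R(s)<1/(12s)$ and $-1/(2s)<R'(s)<0$. Since $\Gamma(s)\le1/s$ for $s\le1$, we also have $R(s)\le1+\frac12\log^+(1/s)$. Parts (a)–(c) follow from these bounds and
$$2(\mu-y)^2\le\mathrm{kl}(\mu,y)\le\tfrac18(\operatorname{logit}\mu-\operatorname{logit}y)^2.$$

For (d), $\operatorname{logit}Y-\operatorname{logit}\mu$ is the difference of two independent variables $\log(G_s/s)$, where $G_s$ is gamma with shape $s=\phi\mu$ or $s=\phi(1-\mu)$. Such a variable has mean $O(1/s)$, and its $i$th cumulant is $O(s^{1-i}+s^{-i})$ for $i\ge2$. Its fourth moment is therefore $O(s^{-2}+s^{-4})$. The normal limit follows from the central limit theorem and the delta method. ∎

The next lemma is proved in Appendix C.

**Lemma 2.** *For $K\ge2$, the function $h$ is twice continuously differentiable. It satisfies $h(t)\le t$, $h'>1$, $h''<0$ and $h'(t)\asymp1+e^{-2t/K}$. Moreover,*
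$$\frac2K(h'-c_K)\le-h''\le\frac2Kh',\tag{4}$$
*where $c_K<\infty$, and $c_K=1$ for even $K$.*

### B.2 Proof for Theorem 1

Fix a set $S$ of $K$ benchmarks. There are finitely many such sets, so it suffices to treat one. Let $\mu_{lkj}$ be the fitted mean for family $l$, node $k$ and benchmark $j$. Put
$$\mathcal D=\mathbb E_Z\frac1N\sum_l\min_k\max_{j\in S}(\mu_{lkj}-Y_{lj})^2.$$

Suppose both inequalities of the theorem hold for every $j\in S$. For fixed $y$, the score $\partial_\phi\log p$ is bounded in $\mu$, locally uniformly in $\phi$. We may therefore differentiate under $\mathbb E_Z$. The derivative of each logarithm in (1) is an average of scores over the nodes, with weights that do not depend on $j$. Applying Lemma 1(c) and summing over $j\in S$ gives
$$\mathcal D\le\frac{3K}{4C_0}B^{-2/K}.\tag{5}$$

We now bound $\mathcal D$ from below, uniformly over the fitted parameters. By Lemma 1(d), there is $\epsilon_0>0$, independent of $\tau$, such that $Y_S\in[\epsilon_0,1-\epsilon_0]^K$ with probability at least $7/8$. Lemma 1(a) gives
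$$\int_0^1p(y\mid\mu,\phi)\,d\mu\le\frac1{4y(1-y)}.$$
By (F2), the density of $Y_S$ given $x$ is therefore at most $C$ on that cube.

Fix the nodes, and let $K'$ be the fitted dimension. Each fitted predictor has the form $u_j^\top(1,x,Z_k)$, where $u=(u_j)_{j\in S}\in\mathbb R^d$ and $d=K(1+p+K')$. Define
$$E_u=\Big\{(x,y):\min_k\max_{j\in S}\big|\mu_j\{u_j^\top(1,x,Z_k)\}-y_j\big|\le\delta\Big\},\qquad\delta=c_1B^{-1/K}.$$
For a small constant $c_1$, every $E_u$ has probability at most $1/8+CB(2\delta)^K\le1/4$.

Since $\mu_j$ is monotone, membership of $N$ given points in $E_u$ is determined by the signs of at most $2KNB$ affine functions of $u$. There are at most $(4KNB+1)^d$ sign patterns.

The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation exceeding $\epsilon$ by $8e^{-N\epsilon^2/32}$ times the shatter coefficient (Devroye et al. 1996, Theorem 12.5). Hence some $E_u$ contains more than half the observations with probability at most
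$$8(4KNB+1)^de^{-N/512}\to0,$$
uniformly over the nodes.

By Fubini's theorem and Markov's inequality, with probability tending to one the data have the following property. For a set of node configurations of probability at least $1/2$, no $E_u$ contains more than half the observations. Then $\mathcal D\ge\delta^2/4$ at every parameter value. This contradicts (5) when $C_0>3K/c_1^2$.

Finally, at a local maximum, $\phi_j>1$ implies $\partial\mathcal L_B/\partial\phi_j\ge0$. ∎

### B.3 The Limiting Problem

We call $(V^{-1},V^{-1}m,V^{-1}H^\top,\log\omega)$ the natural coordinates of $(q,\omega)$. They range over a convex open set.

**Lemma 3.** *Suppose Assumption B.1(a)–(b) holds and the minors of $A(\theta)$ satisfy the bounds in (F1). Then $\mathcal F$ is concave in natural coordinates and has a unique maximizer. It is finite if $V\succ(2/K)\Sigma^*$. It equals $-\infty$ unless $V\succeq(2/K)\Sigma^*$.*

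**Proof.** Locally uniformly in the parameters, $h(r)\le r\le C(1+|\theta|)$. Thus $\mathcal F<\infty$, and $\mathcal F$ is upper semicontinuous by Fatou's lemma. By Lemma 2, it is finite exactly when
$$\mathbb E\big[q(\theta\mid x)^{-2/K}\det I_\omega(\theta)^{1/K}\big]<\infty.$$
Since $|\log\det I_\omega|\le C(1+|\theta|)$, comparing the Gaussian exponents proves the two statements about $V$.

*Existence.* The Cauchy–Binet formula gives
$$\det(2\pi I_\omega)=\sum_{|S|=K}(\det A_S)^2\prod_{j\in S}\omega_j.\tag{6}$$
Therefore $\frac12\mathbb E\log\det I_\omega\ge\log t(\omega)-C$. For every $s\ge1$, Lemma 2 gives $h(r)\le sr+C_s$. Hence
$$\mathcal F\le s\,\mathbb E\log q-s\log t(\omega)+\tfrac12\sum_j\log\omega_j+C_s,$$
where $\mathbb E\log q\le\mathbb E\log q^*$.

On a superlevel set of $\mathcal F$, the choice $s=2J/K$ bounds $t(\omega)$ above. The choice $s=1$ and (F3) then confine $\omega$ to a compact set. It follows that
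$$-2\,\mathbb E\log q=\log\det(2\pi V)+\operatorname{tr}(V^{-1}\Sigma^*)+\mathbb E\big|V^{-1/2}\{m+(H-\beta^*)^\top x\}\big|^2$$
is bounded above. This confines $(m,H,V)$ to a compact set, so a maximizer exists.

*Concavity and uniqueness.* The function $\log q$ is concave in natural coordinates. By (6), $\log\det I_\omega$ is convex in $\log\omega$. Thus $r$ is concave. Since $h$ is increasing and concave, $\mathcal F$ is concave too.

At the midpoint of two maximizers, all these concavity inequalities must be equalities almost surely. Strict convexity of the Gaussian log-partition function then forces the two conditional laws to agree for almost every $x$. By Assumption B.1(b), their parameters agree.

Equality in the convexity of the logarithm of (6) forces the ratio of the two products over $S$ to be the same for all $S$. Since $J>K$, the two vectors $\omega$ are proportional. Strict concavity of $h$ forces the two values of $r$ to agree, so the proportionality constant is one. ∎

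### B.4 Convergence of the Objective

We treat the regimes of Theorems 2 and 4 together. Write $\phi=\nu\omega$ and $\rho_N=B/\nu^{K/2}$, with the following choices.

| Regime | $\nu$ | $\rho_N$ | $\kappa=\lim\nu/\tau$ | $\bar h(t)$ |
|---|---|---|---|---|
| Theorem 2 | $B^{2/K}$ | $1$ | $0$ | $h(t)$ |
| Theorem 4 | $\tau$ | $\to\infty$ | $1$ | $t$ |

For a family with data $(x,y)$, let $\tilde\theta_1,\dots,\tilde\theta_B$ be independent draws from $q(\cdot\mid x)$. Define
$$\mathsf K(\tilde\theta)=\prod_j\mathsf k\big(y_j\mid\mu_j\{(\zeta\tilde\theta^+)_j\},\nu\omega_j\big),\qquad T_N=\frac1{\rho_N}\sum_k\mathsf K(\tilde\theta_k),\qquad\ell_N=\mathbb E_Z\log T_N.$$
For $B=\infty$, set $T_N=\nu^{K/2}\int\mathsf Kq$.

We encode a family by $W=(x,\theta,e)$, where
$$e_j=\sqrt{\nu v_j}\,(\operatorname{logit}y_j-\operatorname{logit}\mu_j)$$
and $\mu_j,v_j$ are evaluated at the true predictor. Let $P_N$ be the empirical law of $W$. Up to terms free of the parameters, (1) equals
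$$\mathcal M_N(\zeta,q,\omega)=\tfrac12\sum_j\log\omega_j+\int\ell_N\,dP_N.$$

By Lemma 1(d), the law of $W$ converges to the law $P$ of $(x,\theta,\sqrt\kappa\,\varepsilon)$. Here $\varepsilon\sim\mathcal N(0,\operatorname{diag}(\bar\phi)^{-1})$ is independent of $(x,\theta)$. Hoeffding's inequality and the Borel–Cantelli lemma, applied to a countable convergence-determining class, give $P_N\Rightarrow P$ almost surely.

Put $Q_\omega(e)=\min_z|\Omega^{1/2}\{e-A(\theta)z\}|^2$ and $c_*=\frac12\mathbb E\sum_j\log v_j$. Define
$$\bar{\mathcal F}(q,\omega)=\mathbb E\,\bar h(r_{q,\omega})+\tfrac12\sum_j\log\omega_j-\tfrac\kappa2\,\mathbb EQ_\omega(\varepsilon).$$
In the regime of Theorem 2, $\bar{\mathcal F}=\mathcal F$.

**Lemma 4.** *The following hold in both regimes.*

*(a) On the event $P_N\Rightarrow P$, consider any feasible sequence, or subsequence, along which $\mathcal M_N$ is bounded below. It has a subsequence converging to some $(\zeta^*,q,\omega)$ with $\omega\in(0,\infty)^J$, along which $\limsup\mathcal M_N\le c_*+\bar{\mathcal F}(q,\omega)$.*

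*(b) For fixed $(\zeta^*,q)\in\Theta$ with $V\succ(2/K)\Sigma^*$, and fixed $\omega$, we have $\mathcal M_N(\zeta^*,q,\omega)\ge c_*+\bar{\mathcal F}(q,\omega)-o_p(1)$.*

**Proof.** We use the following consequence of Skorokhod's representation and Fatou's lemma. Suppose $\ell_N\le C$, and suppose that for $P$-almost every $W$ we have $\limsup\ell_N(W_N)\le\ell(W)$ whenever $W_N\to W$. Then
$$\limsup\int\ell_N\,dP_N\le\int\ell\,dP.\tag{7}$$

*Step 1: the scale of the fitted precisions.* Let
$$U(\tilde\theta)=\sum_j\nu\omega_j\big[\mu_j\{(\zeta\tilde\theta^+)_j\}-y_j\big]^2,$$
and let $U_S$ be the same sum restricted to $S(\omega)$. Write $t=t(\omega)$. For one draw, (F2) gives
$$\mathbb E_Ze^{-U_S}\le\frac C{\nu^{K/2}t},\qquad\mathbb P_Z(U_S\le s)\le\frac{Cs^{K/2}}{\nu^{K/2}t}.$$
Lemma 1(a) gives $\mathsf K\le e^{-U}e^{-U_S}$. By Jensen's inequality,
$$\mathbb E_ZT_N\le C/t,\qquad\ell_N\le\log(C/t)-\mathbb E_Z\min_kU(\tilde\theta_k).\tag{8}$$
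For $B=\infty$, the last term is replaced by $\inf U$. In particular, $\mathcal M_N\le C+\frac12\sum_{j\notin S(\omega)}\log\omega_j$.

In the regime of Theorem 4, $t$ is bounded above because $\omega_j\le M$. In the regime of Theorem 2, a union bound over the draws gives $\mathbb E_Z\min_kU\ge ct^{2/K}$. Hence
$$\mathcal M_N\le C+(J/K-1)\log t-ct^{2/K},$$
which again bounds $t$ above.

By (F3), $\omega_N$ stays in a compact set. We pass to a subsequence on which $(\zeta_N,q_N,\omega_N)$ converges. By (8), $\ell_N\le C$ and $\mathbb E_ZT_N\le C$, uniformly in $W$.

*Step 2: $u_N=\sqrt\nu(\zeta_N-\zeta^*)$ is bounded.* Otherwise, along a subsequence, $|u_N|\to\infty$ and $u_N/|u_N|\to u_0\ne0$. For almost every $\theta$ we have $u_0\theta^+\ne0$. Fix such a $W$ and let $W_N\to W$.

We claim that $\inf U\to\infty$. If not, then along a subsequence there are $\tilde\theta_N$ with
$$\zeta_N\tilde\theta_N^+-\zeta^*\theta_N^+=O(\nu^{-1/2}),$$
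because each $\mu_j^{-1}$ is locally Lipschitz. The anchor rows give $\tilde\theta_N-\theta_N=O(\nu^{-1/2})$. It follows that $u_N\theta_N^+=O(1)$, a contradiction.

Now (8) and (7) give $\mathcal M_N\to-\infty$, contrary to hypothesis. We may therefore assume that $u_N\to u$. In particular, $\zeta_N\to\zeta^*$.

*Step 3: the local limit.* Let $W_N\to W$, and write $\tilde\theta=\theta_N+z/\sqrt\nu$. Put $d_j=\mu_j'v_j^{-1/2}(u\theta^+)_j$. By Lemma 1(a) and Taylor expansion, $\mathsf K$ converges locally uniformly in $z$ to
$$\begin{aligned}\mathsf K_\infty(z)&=\prod_j\sqrt{v_j}\;\exp\big\{-\tfrac12|\Omega^{1/2}(Az+d-e)|^2\big\}\\&=\prod_j\sqrt{v_j}\;e^{-Q_\omega(e-d)/2}\,e^{-\pi(z-z_0)^\top I_\omega(z-z_0)}\end{aligned}$$
for some $z_0$.

To control the tails, note that each anchor mean is monotone in one coordinate of $\tilde\theta$. For large $N$, the inequality $|z|>R$ therefore puts the vector of anchor means at distance at least $(cR-C)/\sqrt\nu$ from $y_{[K]}$. These constants depend on $W$ but not on $R$. Lemma 1(a) and (F2) give
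$$\limsup_N\nu^{K/2}\,\mathbb E_Z[\mathsf K;\,|z|>R]\le C\int_{|s|\ge cR-C}e^{-c|s|^2}ds,$$
which vanishes as $R\to\infty$.

For $s>0$ and finite $B$,
$$\mathbb E_Ze^{-sT_N}=\Big[1-\frac{\rho_N}B\int\big(1-e^{-s\mathsf K/\rho_N}\big)\,q_N(\theta_N+z/\sqrt\nu\mid x_N)\,dz\Big]^B.$$
The local convergence and the tail bound now show that $T_N\Rightarrow T$. In the regime of Theorem 2, $T$ is the sum of $\mathsf K_\infty$ over a Poisson process of intensity $q(\theta\mid x)$. In the regime of Theorem 4, $T=q(\theta\mid x)\int\mathsf K_\infty$; this also holds directly for $B=\infty$.

In both cases, an affine change of variables gives
$$\mathbb E\log T=\tfrac12\sum_j\log v_j-\tfrac12Q_\omega(e-d)+\bar h(r_{q,\omega}).\tag{9}$$
Since $\mathbb E_ZT_N\le C$, the variables $\log^+T_N$ are uniformly integrable. Hence $\limsup\ell_N(W_N)\le\mathbb E\log T$.

Under $P$, the vector $e$ is centered and independent of $\theta$. Also, $Q_\omega$ is a nonnegative quadratic form for each $\theta$. Thus $\mathbb EQ_\omega(e-d)\ge\kappa\,\mathbb EQ_\omega(\varepsilon)$, and (7) proves (a).

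*Step 4: the lower bound.* Fix $(\zeta^*,q,\omega)$ as in (b). By Jensen's inequality, the exact objective dominates every objective with finitely many Gaussian draws. We may therefore assume $B<\infty$.

Step 3, with $d=0$, shows that $T_N\Rightarrow T$ under the joint law of one family and the draws. It suffices to prove that $\log^-T_N$ is bounded in $L^{1+\delta}$ for some $\delta>0$. Indeed, $\mathbb E\ell_N$ then converges to the $P$-average of (9), and the weak law for uniformly integrable triangular arrays gives (b).

Let $n=\lceil\rho_N\rceil$. For large $N$, we have $n\le2\rho_N\le B/2$. Let $\Delta$ be the $n$th smallest of the distances $|\tilde\theta_k-\theta|$. Then $T_N\ge\min_{|\tilde\theta-\theta|\le\Delta}\mathsf K(\tilde\theta)$. Lemma 1(b) and (F1) give
$$\log^-T_N\le C\Big(1+|\theta|+\Delta+\nu\Delta^2+\sum_je_j^2/v_j\Big).$$
The last sum is bounded in $L^2$ by Lemma 1(d), since $\nu\le\tau$ eventually. Every moment of $\Delta$ is bounded, since $\Delta^i\le(2/B)\sum_k|\tilde\theta_k-\theta|^i$.

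It remains to bound $\nu\Delta^2$. Let $\Pi$ be the $q(\cdot\mid x)$-probability of the ball with center $\theta$ and radius $\Delta$. Given $(x,\theta)$, it is the $n$th order statistic of $B$ uniform variables. For every positive integer $i$,
$$\mathbb E(\nu^{K/2}\Pi)^i\le\{(n+i)/\rho_N\}^i\le(2+i)^i.$$

Let $\underline q$ be the minimum of $q(\cdot\mid x)$ on the unit ball about $\theta$. Then $\Pi\ge c\,\underline q\min(\Delta,1)^K$, and so
$$\nu\Delta^2\le C\,\underline q^{-2/K}(\nu^{K/2}\Pi)^{2/K}(1+\Delta^2).$$
Finally, $\underline q\ge c\exp(-\frac12\theta^\top V^{-1}\theta-C|\theta|)$. Since $V\succ(2/K)\Sigma^*$, we have $\underline q^{-2/K}\in L^{1+2\delta}$ for small $\delta>0$. Hölder's inequality completes the proof. ∎

### B.5 Proof for Theorem 2

Lemma 3 gives existence and uniqueness of the maximizer, and shows that $V^\dagger\succeq(2/K)\Sigma^*$. Join $q^\dagger$, by a segment in natural coordinates, to a law with covariance $2\Sigma^*$.

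Every interior point of this segment has $V\succ(2/K)\Sigma^*$. Points near $q^\dagger$, paired with $\zeta^*$ and $\omega^\dagger$, are feasible for large $N$. By concavity, their values of $\mathcal F$ approach $\max\mathcal F$. Lemma 4(b) therefore gives
$$\max\mathcal M_N\ge c_*+\max\mathcal F-o_p(1).$$

Every subsequence has a further subsequence along which this error tends to zero almost surely. Along it, Lemma 4(a) shows that the maximizers are almost surely relatively compact, and that their only limit point is $(\zeta^*,q^\dagger,\omega^\dagger)$. This proves convergence in probability. ∎

### B.6 Proof for Theorem 3

Let $\mathcal F^\epsilon(q,\omega)=\mathcal F(q,\epsilon^{-2}\omega)+J\log\epsilon$. This is (2) with $A(\theta)$ replaced by $A(\theta)/\epsilon$. Let $\mathcal F^0$ be (2) with the constant matrix $A_0$. Lemma 3 applies to each of these functions.

We first maximize $\mathcal F^0$. Write $\theta=\beta^{*\top}x+(\Sigma^*)^{1/2}g$, where $g$ is standard normal. Orthogonal transformations of $g$ act on the laws $q$ and leave $\mathcal F^0$ invariant. By uniqueness, the maximizing law is $\mathcal N(\beta^{*\top}x,\sigma^2\Sigma^*)$ for some $\sigma>0$.

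For such a law, $r=t-|g|^2/(2\sigma^2)$, where $t=-K\log\sigma-\frac12\log\det(2\pi\Sigma^*I_\omega)$. Consequently,
$$\begin{aligned}\mathcal F^0={}&\Big[\mathbb E\,h\Big(t-\frac{|g|^2}{2\sigma^2}\Big)-\frac JKt-J\log\sigma\Big]\\&+\Big[\frac12\sum_j\log\omega_j-\frac J{2K}\log\det(2\pi\Sigma^*I_\omega)\Big].\end{aligned}$$
Rescaling $\omega$ changes $t$ freely and leaves the second bracket unchanged. The brackets can therefore be maximized separately. Differentiating the second in $\log\omega_j$ shows that row $j$ has leverage $K/J$.

The first bracket depends only on $J$ and $K$. By Lemma 2, it is finite exactly when $\sigma^2>2/K$, and there it can be differentiated under the expectation. Its first-order conditions are
$$\mathbb E\,h'(r)=J/K,\qquad\mathbb E\big[h'(r)|g|^2\big]=J\sigma^2.$$
Gaussian integration by parts, justified by the same growth bounds, gives
$$J(\sigma^2-1)=\mathbb E\big[h'(r)(|g|^2-K)\big]=\sigma^{-2}\,\mathbb E\big[-h''(r)|g|^2\big].$$
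The right side is positive, so $\sigma>1$. By (4), it lies between $2J/K-2c_K/\sigma^2$ and $2J/K$. This proves (3).

The minors of $A(\theta)/\epsilon$ satisfy the bounds in (F1) uniformly for $\epsilon\le1$. By dominated convergence, $\mathcal F^\epsilon\to\mathcal F^0$ on $\{V\succ(2/K)\Sigma^*\}$. This set is open and convex in natural coordinates, and it contains the maximizer of $\mathcal F^0$.

Finite concave functions that converge pointwise on an open convex set converge uniformly on its compact subsets (Rockafellar 1970, Theorem 10.8). Take any small ball about the maximizer of $\mathcal F^0$. For small $\epsilon$, $\mathcal F^\epsilon$ is larger at its center than anywhere on its boundary. By concavity, the maximizer of $\mathcal F^\epsilon$ lies inside the ball.

Hence $\epsilon^2\omega^\dagger\to\omega^0$, $H^\dagger\to\beta^*$ and $V^\dagger\to\sigma^2\Sigma^*$. The remaining claims follow from
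$$D=\operatorname{diag}(V^\dagger)^{1/2},\qquad\Lambda^\dagger=\Lambda^*D,\qquad\beta^\dagger=H^\dagger D^{-1},\qquad\Sigma^\dagger=D^{-1}V^\dagger D^{-1}.\qquad∎$$

### B.7 Proof for Theorem 4

In this regime,
$$\bar{\mathcal F}(q,\omega)=\mathbb E\log q+\tfrac12\,\mathbb E\big[\log\det\Omega-\log\det I_\omega-Q_\omega(\varepsilon)\big].$$
The first term is uniquely maximized at $q^*$.

For the second, let the columns of $O=O(\theta)$ be an orthonormal basis of $\ker A^\top$. The restricted likelihood identities (Harville 1974) are
$$Q_\omega(e)=e^\top O(O^\top\Omega^{-1}O)^{-1}O^\top e,\qquad\det(O^\top\Omega^{-1}O)=\frac{\det(A^\top\Omega A)}{\det\Omega\,\det(A^\top A)}.$$
Up to a constant, the second term is therefore the expected log density of $\mathcal N(0,O^\top\Omega^{-1}O)$ at $O^\top\varepsilon$. It is maximized exactly when
$$O^\top\{\Omega^{-1}-\operatorname{diag}(\bar\phi)^{-1}\}O=0\quad\text{almost surely}.$$

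Fix $j$. Since $J\ge2K+1$, there are two sets of $K+1$ benchmarks whose intersection is $\{j\}$. Every $K$ rows of $A$ are independent, so each set is the exact support of a vector in $\ker A^\top$. Evaluating the diagonal form $\Omega^{-1}-\operatorname{diag}(\bar\phi)^{-1}$ on this pair gives $\omega_j=\bar\phi_j$.

Thus $(q^*,\bar\phi)$ is the unique maximizer. Its value is approached by replacing the covariance of $q^*$ with $(1+\delta)\Sigma^*$ and letting $\delta\downarrow0$. For small $\delta$, these points are feasible, and they satisfy the condition of Lemma 4(b) because $K\ge2$. The subsequence argument in B.5 completes the proof. ∎

## C Derivation for the Poisson Function

We prove Lemma 2. Let $G$ be the logarithm of a standard exponential variable, with distribution function $F(y)=1-\exp(-e^y)$. Put $\psi_0=F$. For $a>0$, define
$$\psi_a(y)=\frac1{\Gamma(a)}\int_0^\infty F(y-u)u^{a-1}du=\frac{\mathbb E(y-G)_+^a}{\Gamma(a+1)}=\sum_{i\ge1}\frac{(-1)^{i-1}e^{iy}}{i!\,i^a}.$$
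Let $\chi_a=\psi_a/\psi_a'$, and take $a=K/2\ge1$.

**Basic bounds.** Since $F'<F$, we have $\chi_a>1$. The function $\psi_a$ is a convolution of log-concave functions. It is therefore log-concave, and $\chi_a'\ge0$.

By Minkowski's inequality, $\psi_a^{1/a}$ is convex and Lipschitz. Its derivative is $\psi_a^{1/a}/(a\chi_a)$. Convexity gives $\chi_a'\le1/a$, and the Lipschitz property gives $\chi_a\ge c\psi_a^{1/a}$.

Let $X$ be the inverse function of $\log\psi_a$. Then $X'=\chi_a(X)$ and $X''=\chi_a'(X)X'$. The preceding bounds, with Grönwall's inequality, give
$$X'>1,\qquad0\le X''\le X'/a,\qquad X'(t)\asymp1+e^{t/a}.\tag{10}$$

**A representation of $h$.** We use the Laplace transform in logarithmic coordinates, as Derrida and Spohn (1988) do for random partition functions. Let $T=\sum_{z\in\mathcal P_t}e^{-\pi|z|^2}$ be independent of $G$. The points $\pi|z|^2$ have intensity $e^tu^{a-1}/\Gamma(a)$. Hence
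$$\mathbb P(G-\log T>y)=\mathbb E\,e^{-e^yT}=e^{-e^t\psi_a(y)}=\mathbb P\{X(G-t)>y\}.$$
It follows that
$$h(t)=\mathbb EG-\mathbb EX(G-t).$$

By (10), we may differentiate twice under the expectation. Thus $h'=\mathbb EX'(G-t)$ and $-h''=\mathbb EX''(G-t)$. The latter is positive because $X$ is not affine and $G$ has a positive density. Also, $\mathbb ET=e^t$, so $h(t)\le t$ by Jensen's inequality.

This proves everything except the lower bound in (4). That bound follows from $X''\ge(X'-c_K)/a$, where
$$c_K=\sup_y\chi_a(y)\{1-a\chi_a'(y)\}.$$

**Finiteness of $c_K$.** For $a>1$ and $i=0,1,2$, as $y\to\infty$,
$$\psi_a^{(i)}(y)=\frac{\mathbb E[(y-G)^{a-i};\,G<y]}{\Gamma(a-i+1)}=\frac{y^{a-i}\{1+O(1/y)\}}{\Gamma(a-i+1)}.$$
Therefore $\chi_a=O(y)$ and $\chi_a'=1/a+O(1/y)$. Since $\chi_a$ is increasing and $0\le1-a\chi_a'\le1$, the supremum is finite. The case $a=1$ is covered next.

**The value for even $K$.** We show by induction on the integer $a\ge1$ that
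$$\chi_a'>(1-1/\chi_a)/a.\tag{11}$$
Since $\psi_a'=\psi_{a-1}$, we have $\chi_a'=1-\chi_a/\chi_{a-1}$. In particular, $\chi_{a-1}\ge\chi_a$. Inequality (11) is equivalent to positivity of
$$\delta_a=\chi_{a-1}-\Psi_a(\chi_a),\qquad\Psi_a(\chi)=\frac{a\chi^2}{(a-1)\chi+1}.$$

Put $s=e^y$. As $y\to-\infty$, the series for $\psi_a$ gives
$$\delta_1=\tfrac{11}{144}s^2+O(s^3),\qquad\delta_a=2^{-a-1}(1-1/a)s+O(s^2)\quad(a\ge2).$$
Thus $\delta_a>0$ near $-\infty$.

Suppose $\delta_a$ has a first zero. At that point, write $\chi=\chi_a$ and $w=(a-1)\chi$. Then $\chi_a'=(1-1/\chi)/a$, and
$$\frac d{dy}\Psi_a(\chi_a)=(\chi-1)\frac{w+2}{(w+1)^2}.$$

If $a=1$, this derivative equals $2(\chi-1)$, which is less than $\chi^2-1=\chi_0-1$. The power series of $\chi_0=(e^s-1)/s$ shows that $\chi_0-1\le\chi_0'$.

If $a\ge2$, the derivative is less than
$$\frac{\chi-1}w=\frac{1-1/\chi}{a-1}\le\frac{1-1/\chi_{a-1}}{a-1}<\chi_{a-1}',$$
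by the induction hypothesis.

In both cases $\delta_a'>0$ at the first zero, which is impossible. This proves (11), and hence $c_K\le1$. Letting $y\to-\infty$ gives $c_K=1$. ∎
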